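\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Defn}{Definition}
\newcommand{\KL}{\mathrm{KL}}

\title{Lazy-CFR revisited: a short proof of the regret bound for extensive games with imperfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual regret minimization (CFR) with lazy update lets each information set keep its strategy for many rounds. The main theorem of \citet{zhou2018} bounds its regret under an arbitrary update schedule. We give a short proof of this theorem that includes the guarantees of both local solvers, regret matching and Hedge. One random play of the game accounts for the whole tree, and each solver is analyzed by an induction whose step is a single display. We quote only the inequalities of Cauchy--Schwarz and Pinsker. We also determine the order of the constant hidden in the theorem: it is absolute for Hedge and $\Theta(\sqrt A)$ for regret matching with $A$ actions. The regret bounds of the vanilla CFR and of Lazy-CFR follow at their stated orders.
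\end{abstract}

\section{Introduction}

Poker and many other sequential interactions with hidden information are two-player zero-sum extensive games with imperfect information (TEGIs). They are commonly solved by counterfactual regret minimization (CFR) \citep{zinkevich2007}, which runs an online learner, such as regret matching (RM) or Hedge, at every information set (infoset).

\citet{zhou2018} proposed \emph{lazy update}, in which each infoset groups the rounds into segments and changes its strategy only between segments. Their main theorem bounds the regret after $T$ rounds by $O(\sqrt{DT\eta})$, where $D$ is the depth of the game and $\eta$ measures the rewards accumulated within segments. Their proof expands the regret recursively over the infosets, bounds each local regret, and combines the bounds by Jensen's inequality. It treats RM through Fenchel duality and mirror descent, and it quotes the bound for Hedge.

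Short arguments are known for the expansion and for RM. The longest part of a complete proof is then the bound for Hedge. It must scale with the rewards actually received, although the learner does not know how large the next segment will be. The analyses we know \citep{derooij2014,orabona2018,orabona2019} have three stages: a regret inequality for varying learning rates, two separate estimates of each of its terms, and a summation or recurrence argument that combines them.

In this paper, we replace these three stages by one use of the Cauchy--Schwarz inequality in the plane, Eq.~\eqref{eq:step}. This is the new step, and it makes the analysis of Hedge parallel to Blackwell's Pythagorean argument for RM. For the game tree, we borrow the telescoping idea of \citet{kakade2002} and follow one random play. The change in value along the play gives the regret, and the number of moves gives the factor $D$. Thus we keep the outline of Zhou et al., but use no recursion on the tree, no duality, no general regret theorem and no summation lemma.

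Two points in the original statement need to be made precise. First, Hedge is written there without a learning rate. One is necessary, and we use a standard online choice. Second, the constant for RM cannot be independent of the number of actions $A$. We prove the theorem with the constant $2\sqrt A$ and show that this order is optimal. This costs nothing in the resulting regret bounds of CFR and Lazy-CFR.

Sec.~\ref{sec:pre} fixes the notation, and Sec.~\ref{sec:upper} contains the entire proof. Sec.~\ref{sec:alg} applies the theorem to Lazy-CFR, Sec.~\ref{sec:lower} treats the constant for RM, and Sec.~\ref{sec:related} compares the proof with earlier ones.

\section{Notations and Preliminaries}\label{sec:pre}

This section defines the game, the two local solvers, and the rewards that CFR passes to them.

\subsection{Extensive games}

We consider a finite game tree of depth $D$ with at most $A\ge2$ actions at each history, and we write $(h,a)$ for the child of history $h$ under action $a$. Fix a player $i$, whose terminal rewards lie in $[-1,1]$. Let $\mathcal I^i$ be the collection of infosets at which $i$ moves; all sums over $I$ range over $\mathcal I^i$. A strategy $\sigma^i$ assigns to each $I$ a distribution $\sigma(I)$ over its actions, with entries $\sigma(I,a)$. The expected reward of $i$ under a profile $\sigma=(\sigma^i,\sigma^{-i})$ is $u^i(\sigma)$.

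The probability of reaching $h$ is $\pi^i_\sigma(h)\pi^{-i}_\sigma(h)$, where the first factor collects the moves of $i$ and the second those of the opponent and chance. As always for CFR, player $i$ has perfect recall: all histories in $I$ are preceded by the same sequence of $i$'s infosets and actions. Hence no play meets $I$ twice, and $\pi^i_\sigma(h)$ has a common value $\pi^i_\sigma(I)$ on $I$. Put $\pi^{-i}_\sigma(I)=\sum_{h\in I}\pi^{-i}_\sigma(h)$.

\subsection{Regret minimization}

In online linear optimization (OLO), a learner picks a distribution $w_j$ over at most $A$ actions and then sees a reward vector $r_j$, for $j=1,\dots,n$. Define the centered reward and the regret vector by
\[
\rho_j=r_j-\langle w_j,r_j\rangle\mathbf 1,\qquad Q_j=\rho_1+\dots+\rho_j,\qquad Q_0=0 .
\]
Then $\langle w_j,\rho_j\rangle=0$, and the regret against a distribution $w$ is $\sum_j\langle w-w_j,r_j\rangle=\langle w,Q_n\rangle$. Every entry of $\rho_j$ is at most $2\|r_j\|_\infty$ in absolute value, so
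\begin{equation}\label{eq:center}
\|\rho_j\|_2^2\le 4A\|r_j\|_\infty^2\le 4A\|r_j\|_2^2 .
\end{equation}

\begin{Defn}[RM and Hedge]
RM \citep{blackwell1956,hart2000} takes $w_{j+1}$ proportional to the positive part $Q_j^+$, and uniform if $Q_j^+=0$. Hedge \citep{freund1997} takes $w_{j+1}(a)$ proportional to $\exp(Q_j(a)/\lambda_j)$, where
\[
\lambda_j=\frac{2S_j}{\kappa},\qquad S_j=\Big(\sum_{l\le j}\|r_l\|_\infty^2\Big)^{1/2},\qquad \kappa=3\sqrt{\log A}\ge2,
\]
and uniform if $S_j=0$.\footnote{Up to a constant, this is the tuning of \citet{orabona2018}. Some tuning is needed: with $\lambda_j=1$, two actions and $r_j=(1/n,0)$, the regret is at least $1/(1+e)$ while $S_n=1/\sqrt n$.}
\end{Defn}

Logarithms are natural. We write $\KL(p\|q)=\sum_a p(a)\log(p(a)/q(a))$. Pinsker's inequality states that $\KL(p\|q)\ge\frac12\|p-q\|_1^2$ for all distributions $p,q$ \citep{cover2006}.

\subsection{Counterfactual regret minimization (CFR)}

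Let $\sigma_1,\dots,\sigma_T$ be the profiles played. The regret of player $i$ against a strategy $\sigma^i$ is
\[
R^i_T(\sigma)=\sum_{t=1}^T\big(u^i(\sigma^i,\sigma_t^{-i})-u^i(\sigma_t)\big).
\]
Let $v_t(h)$ be the expected reward of $i$ when play starts at $h$ and follows $\sigma_t$. CFR solves one OLO at each infoset $I$. Its reward vector $c_t(I)$ in round $t$ consists of the \emph{counterfactual rewards}
\[
c_t(I,a)=\sum_{h\in I}\pi^{-i}_{\sigma_t}(h)\,v_t(h,a).
\]
Zhou et al.\ write this quantity as $\pi^{-i}_{\sigma_t}(I)\,u^i(\sigma_t|_{I\to a},I)$.

\section{Lazy update and regret upper bound}\label{sec:upper}

We treat a single OLO first and then the whole game.

\subsection{Lazy update for OLOs}

A lazy learner splits the rounds into consecutive segments. It plays $w_j$ throughout the $j$-th segment and passes the sum $r_j$ of that segment's rewards to its solver. By linearity, its regret against $w$ is still $\langle w,Q_n\rangle$. So we need bounds that hold for reward vectors of any size.

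\begin{Lem}\label{lem:olo}
For all $r_1,\dots,r_n$ and every distribution $w$, RM satisfies $\langle w,Q_n\rangle\le(\sum_j\|\rho_j\|_2^2)^{1/2}$, and Hedge satisfies $\langle w,Q_n\rangle\le4\sqrt{\log A}\,S_n$.
\end{Lem}

\begin{proof}
\emph{RM.} The vector $Q_{j-1}^+$ is a multiple of $w_j$, so it is orthogonal to $\rho_j$. Therefore
\[
\|Q_j^+\|_2^2\le\|Q_{j-1}^++\rho_j\|_2^2=\|Q_{j-1}^+\|_2^2+\|\rho_j\|_2^2 .
\]
Sum over $j$ and use $\langle w,Q_n\rangle\le\|Q_n^+\|_2$.

\emph{Hedge.} Let $\psi(w)=\KL(w\|\text{uniform})\in[0,\log A]$ and $F_j(w)=\langle w,Q_j\rangle-\lambda_j\psi(w)$. We show by induction that $F_j(w)\le\kappa S_j$ for all $w$, starting from $F_0=0$. Substituting the formula for $w_j$ gives
\[
F_{j-1}(w)=F_{j-1}(w_j)-\lambda_{j-1}\KL(w\|w_j);
\]
both sides vanish if $S_{j-1}=0$. Put $x=\|w-w_j\|_1/\kappa\in[0,1]$. By Pinsker's inequality, the subtracted term is at least $\kappa x^2S_{j-1}$. Since $\lambda_j\ge\lambda_{j-1}$, we get
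\begin{equation}\label{eq:step}
F_j(w)\le F_{j-1}(w)+\langle w-w_j,r_j\rangle
\le\kappa\big[(1-x^2)S_{j-1}+x\|r_j\|_\infty\big]\le\kappa S_j .
\end{equation}
The last step is Cauchy--Schwarz: $(1-x^2,x)$ has length at most $1$, and $(S_{j-1},\|r_j\|_\infty)$ has length $S_j$. Finally, $\langle w,Q_n\rangle\le\kappa S_n+\lambda_n\log A=\frac{11}{3}\sqrt{\log A}\,S_n$.
\end{proof}

\subsection{Lazy update for TEGIs}

In CFR with lazy update, each infoset $I$ runs a lazy learner on the rewards $c_t(I)$, with its own $n(I)$ segments. We write $r_j(I)$, $\rho_j(I)$ and $Q_j(I)$ for the vectors of this learner. The segments and the opponent's strategies are arbitrary and may be chosen adaptively.

Let $W(I)=\sum_t\pi^{-i}_{\sigma_t}(I)$. An infoset with $W(I)=0$ receives only zero rewards, and we omit it from all sums. The first two rows of the table below give Theorem~1 of \citet{zhou2018} with explicit constants. The third row is a sharper form of the second.

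\begin{Thm}\label{thm:main}
For every strategy $\sigma^i$, CFR with lazy update satisfies
\[
R^i_T(\sigma)\le C\sqrt{M(\sigma)\,\eta(\sigma)}\le C\sqrt{DT\,\eta(\sigma)},
\]
where
\[
M(\sigma)=\sum_{I,t}\pi^i_\sigma(I)\pi^{-i}_{\sigma_t}(I),\qquad
\eta(\sigma)=\sum_I\pi^i_\sigma(I)\frac{\sum_{j=1}^{n(I)}f_j(I)}{W(I)},
\]
and $f_j(I)$ and $C$ are given by any row of the following table.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Solver & $f_j(I)$ & $C$\\
\midrule
Hedge & $\|r_j(I)\|_\infty^2\log A$ & $4$\\
RM & $\|r_j(I)\|_2^2$ & $2\sqrt A$\\
RM & $\|\rho_j(I)\|_2^2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{Thm}

\begin{proof}
Fix $t$ and draw one play from $(\sigma^i,\sigma_t^{-i})$. It passes through $h\in I$ with probability $\pi^i_\sigma(I)\pi^{-i}_{\sigma_t}(h)$. So $\sum_I\pi^i_\sigma(I)\pi^{-i}_{\sigma_t}(I)$ is the expected number of moves of $i$, and $M(\sigma)\le DT$.

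Along the same play, $v_t$ starts at $u^i(\sigma_t)$ and ends at the terminal reward, whose mean is $u^i(\sigma^i,\sigma_t^{-i})$. The value $v_t(h)$ is the $\sigma_t$-average of the values of the children of $h$. Hence a move of chance or of the opponent changes $v_t$ by zero on average, while a move at $h\in I$ changes it by $\sum_a(\sigma(I,a)-\sigma_t(I,a))v_t(h,a)$ on average. Adding the expected changes gives
\begin{equation}\label{eq:identity}
u^i(\sigma^i,\sigma_t^{-i})-u^i(\sigma_t)=\sum_I\pi^i_\sigma(I)\,\langle\sigma(I)-\sigma_t(I),c_t(I)\rangle .
\end{equation}
Now sum over $t$ and apply Lem~\ref{lem:olo}, together with Eq.~\eqref{eq:center} for the second row:
\[
R^i_T(\sigma)=\sum_I\pi^i_\sigma(I)\,\langle\sigma(I),Q_{n(I)}(I)\rangle
\le C\sum_I\sqrt{\pi^i_\sigma(I)W(I)}\,\sqrt{\pi^i_\sigma(I)\frac{\sum_jf_j(I)}{W(I)}} .
\]
By Cauchy--Schwarz, the right side is at most $C\sqrt{M(\sigma)\eta(\sigma)}$.
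\end{proof}

This completes the proof of the main theorem. To apply it, define the \emph{mass} $m_j(I)$ as the sum of $\pi^{-i}_{\sigma_t}(I)$ over the $j$-th segment of $I$, and let $\xi=\max_\sigma\sum_I\pi^i_\sigma(I)$.

\begin{Cor}\label{cor:mass}
If every segment has mass at most $G$, the regret is at most $4\sqrt{G\xi DT\log A}$ with Hedge and at most $2\sqrt{G\xi DTA}$ with RM.
\end{Cor}

\begin{proof}
Since $|v_t|\le1$, we have $\sum_j\|r_j(I)\|_\infty^2\le\sum_jm_j(I)^2\le G\,W(I)$. Thus $\eta(\sigma)\le G\xi\log A$ in the first row of the table. By Eq.~\eqref{eq:center}, $\eta(\sigma)\le4AG\xi$ in the third.
\end{proof}

\noindent\textbf{\emph{The vanilla CFR}}: If $i$ always takes the actions that lead to $I$, the probability of reaching $I$ is $\pi^{-i}_{\sigma_t}(I)$, which is therefore at most $1$. The vanilla CFR has segments of one round, so we may take $G=1$. Its regret is $O(\sqrt{\xi DT\log A})$ with Hedge and $O(\sqrt{\xi DTA})$ with RM.

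\section{Lazy-CFR}\label{sec:alg}

Let $pa(I)$ be the last infoset at which $i$ moved before $I$, if there is one. The \emph{pending mass} of $I$ is the mass it has collected since its last update. After each round, Lazy-CFR \citep{zhou2018} updates $I$ exactly when the pending mass of $I$ is at least $1$ and $pa(I)$, if it exists, is also updated.

\begin{Lem}
The regret of Lazy-CFR is $O(D\sqrt{\xi T\log A})$ with Hedge and $O(D\sqrt{\xi TA})$ with RM, with absolute constants.
\end{Lem}

\begin{proof}
We follow the induction of Zhou et al. Under the strategy of $i$ that leads to $I$, every play through $I$ passes through $pa(I)$, so $\pi^{-i}_{\sigma_t}(I)\le\pi^{-i}_{\sigma_t}(pa(I))$. At the start, and just after each update of $pa(I)$, the pending mass of $I$ is below $1$. It therefore never exceeds that of $pa(I)$ by more than $1$. An infoset without a parent always has pending mass below $2$. Hence Cor~\ref{cor:mass} applies with $G=D+1$.
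\end{proof}

\section{Regret lower bound for RM}\label{sec:lower}

We show that the factor $\sqrt A$ in the second row of Thm~\ref{thm:main} is necessary, even when both players use RM. The construction has two stages.
\begin{enumerate}
\item Two reward vectors of unit length give every action a regret close to $1$, so $\|Q^+\|_2$ is close to $\sqrt A$.
\item Many small reward vectors then concentrate this norm on one action, while adding only a constant to $\sum_j\|r_j\|_2^2$.
\end{enumerate}

\begin{Thm}\label{thm:lower}
Let $A=k^2$ for an integer $k\ge5$, and take $f_j(I)=\|r_j(I)\|_2^2$. There are a TEGI of depth $3$, a choice of segments and a strategy $\sigma^i$ such that, when both players run CFR with lazy update and RM,
\[
M(\sigma)\eta(\sigma)=7\qquad\text{and}\qquad R^i_T(\sigma)\ge\sqrt A-1 .
\]
\end{Thm}

\begin{proof}
The game is given and checked in Appendix~\ref{app:lower}.
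\end{proof}

\noindent\textbf{\emph{An absolute constant}}: Appendix~B of \citet{zhou2018} arrives at an absolute constant by identifying RM with a quadratically regularized leader. That leader is a Euclidean projection onto the simplex, which in general differs from a normalized positive part. Our proof for Hedge covers this solver too. Take $\psi(w)=\frac12\|w\|_2^2\in[0,\frac12]$ and $\kappa=2$, use Euclidean norms in $S_j$ and $x$, and let $w_{j+1}$ maximize $F_j$. Strong concavity gives
\[
F_{j-1}(w)\le F_{j-1}(w_j)-\tfrac12\lambda_{j-1}\|w-w_j\|_2^2,
\]
so Eq.~\eqref{eq:step} holds with $\|r_j\|_2$ in place of $\|r_j\|_\infty$. For this solver, Thm~\ref{thm:main} therefore holds with $f_j(I)=\|r_j(I)\|_2^2$ and $C=5/2$.

\section{Related work}\label{sec:related}

Lazy update, the main theorem, its applications and the weights $W(I)$ in the last step of the proof are due to \citet{zhou2018}. Their running time analysis and minimax lower bound are separate results, which we do not revisit.

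The identity in Eq.~\eqref{eq:identity} is known. It refines the decomposition of \citet{zinkevich2007}, and forms of it appear in \citet{gibson2012}, in the inductive analysis of \citet{farina2019}, and recently in \citet{li2026}. Our derivation is the performance difference argument of \citet{kakade2002}. Its closest versions for games are those of \citet{tian2020} and \citet[Lemma~E.1]{bai2022}. The RM half of Lem~\ref{lem:olo} is the classical argument of \citet{blackwell1956} and \citet{hart2000}.

The bound for Hedge is also known up to its constant, and $F_j$ is the usual objective of follow-the-regularized-leader. \citet{derooij2014} obtain such a bound by comparing mix losses at different learning rates, estimating the mixability gap in two ways, and solving a quadratic inequality. \citet{orabona2018} analyze the tuning used here through Fenchel conjugates and two summation lemmas; see \citet{orabona2019} for a textbook treatment. These proofs need two estimates per step because the usual one, of order $\|r_j\|_\infty^2/\lambda_{j-1}$, is too weak when $r_j$ is much larger than the earlier rewards. Eq.~\eqref{eq:step} keeps the distance $x$ as a variable and so handles small and large rewards together. We have not seen this step, or the example of Thm~\ref{thm:lower}, in earlier work.

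\appendix

\section{Proof of Thm~\ref{thm:lower}}\label{app:lower}

\emph{The game.} Chance flips a fair coin. The opponent sees it and picks a sign $s\in\{-1,1\}$. Player $i$ sees nothing, picks $a\in\{1,\dots,A\}$, and receives the $a$-th entry of
\[
\frac{e_1-4se_1}{k}\quad\text{after heads},\qquad
\frac{e_1+2s(e_2-e_1)}{k}\quad\text{after tails},
\]
where $e_1,e_2$ are standard basis vectors. These entries lie in $[-1,1]$, and the opponent receives their negatives. If the opponent's mean signs after heads and tails are $\alpha$ and $\beta$, the reward vector at the only infoset of $i$ is
\[
c=\big(e_1-2\alpha e_1+\beta(e_2-e_1)\big)/k .
\]
Let $T=2k+k^2$. The heads infoset is updated only after round $k$, and the tails infoset only after round $2k$. Player $i$ updates after round $k$, after round $2k$, and after every later round. All strategies start uniform. At its only update, each infoset of the opponent thus switches to the sign with the larger cumulative reward.

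\emph{First stage.} In the first $k$ rounds $\alpha=\beta=0$. So $r_1=e_1$, $Q_1=e_1-\mathbf 1/A$ and $w_2=e_1$. Since $\langle w_1,-e_1\rangle<0$, the opponent prefers $s=1$ after heads, and $\alpha$ becomes $1$. The next $k$ rounds give $r_2=-e_1$ and $\rho_2=\mathbf 1-e_1$. Therefore
\[
Q_2=(1-1/A)\mathbf 1,\qquad \|Q_2^+\|_2=k-1/k .
\]
Since $\langle w_1+w_2,e_2-e_1\rangle=-1$, the opponent prefers $s=1$ after tails, and $\beta$ becomes $1$.

\emph{Second stage.} Each of the last $k^2$ rounds is a segment with $r_j=(e_2-2e_1)/k$. As $i$ has one infoset, $M(\sigma)\eta(\sigma)=\sum_j\|r_j\|_2^2=1+1+5=7$. At the end, $Q_n(2)\ge Q_n(a)+k$ for every $a\ne2$.

The norm $\|Q_j^+\|_2$ never decreases, a familiar property of RM-type methods \citep[see, e.g.,][]{zhang2025}. Indeed, orthogonality gives
\[
\|Q_{j-1}^+\|_2^2=\langle Q_{j-1}^+,Q_j\rangle\le\|Q_{j-1}^+\|_2\,\|Q_j^+\|_2 .
\]
So either $Q_n(2)\ge k$, or all other entries of $Q_n$ are negative and $Q_n(2)=\|Q_n^+\|_2\ge k-1/k$. In both cases, the strategy $\sigma^i$ that plays action $2$ has $R^i_T(\sigma)=Q_n(2)\ge\sqrt A-1$. \qed

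\end{document}
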